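\documentclass[leqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\N}{\mathsf N}
\newcommand{\hb}{\hat b}
\newcommand{\hf}{\hat f}
\newcommand{\tf}{\tilde f}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\prox}{prox}

\title{Uncertainty quantification for arbitrary differentiable algorithms\\ from one backward pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

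\begin{document}
\maketitle

\begin{abstract}
This paper studies the generalization error of an arbitrary weakly differentiable estimator in the linear model with Gaussian design. We show that one held-out observation and one backward pass of automatic differentiation approximate all $n$ leave-one-out residuals. The resulting risk estimate costs a constant multiple of one fit. It uses neither the design covariance, nor the noise level, nor the form of the algorithm. In any dimension, its error on the square-root scale is at most $(\sqrt{2R}+10S)/\sqrt n$, where $R$ is the expected risk and $S^2$ is the expected squared norm of the Jacobian of the estimator in whitened coordinates. Two lower bounds complete the result: this rate is minimax optimal, and a procedure that can only rerun the algorithm, on inputs of its choice, needs order $n$ runs to attain it. The construction also gives an exactly unbiased estimate of the out-of-sample error, the risk curve of an iterative algorithm from a single backward pass, and debiased confidence intervals. The leave-one-out guarantee extends to classification with no model for the labels and, for smooth first-order methods, to non-Gaussian designs.
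\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
We observe data from the linear model
\begin{equation}\label{eq:model}
 y=Xb^*+\varepsilon ,
\end{equation}
in which $X\in\R^{n\times p}$ has independent $\N(0,\Sigma)$ rows and $\varepsilon\sim\N(0,\sigma^2I_n)$ is independent of $X$. The parameters $b^*,\Sigma,\sigma$ are unknown. An algorithm turns $(X,y)$ into an estimate $\hb$, and the statistician wants to know its generalization error
\begin{equation}\label{eq:r}
 r=\E\bigl[(y_{new}-x_{new}^\top\hb)^2\mid X,y\bigr]=\sigma^2+\|\Sigma^{1/2}(\hb-b^*)\|^2 .
\end{equation}
When $p$ is comparable to $n$, the training error is inconsistent for $r$. A validation set gives accuracy $n^{-1/2}$ only if it takes a fixed fraction of the data, and removing that fraction changes the risk by a constant. Leave-one-out cross-validation has neither defect, but requires $n$ fits.

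\subsection{Risk estimates tied to the form of the algorithm}
Cheap substitutes for leave-one-out have been found one family of estimators at a time. For minimizers of convex objectives they use degrees of freedom or leverage scores \citep{RM20,B23}. \citet{BT24} treated the iterates of first-order methods,
\begin{equation}\label{eq:fom}
 \hb^{t+1}=\phi_t(\hb^t,\dots,\hb^1,v^t,\dots,v^1),\qquad v^t=n^{-1}X^\top(y-X\hb^t),
\end{equation}
with Lipschitz $\phi_t$. They reweight past residuals by inverting a $T\times T$ matrix built from their memory matrix, at the price of order $T^2$ matrix-vector products for $T$ iterations. Stochastic gradients and robust losses required a second construction \citep{TB24}. Primal--dual methods required a third, for which the covariance-free rate is $n^{-1/4}$ \citep{TB26}. Each construction depends on where $X$ enters the recursion.

\subsection{One held-out observation and one backward pass}
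Keep a single observation $(x_0,y_0)$ out of the training set. Differentiate the scalar prediction $x_0^\top\hb$ with respect to the training data, and set
\begin{equation}\label{eq:main}
 \hf=y-X\hb+\frac{\partial(x_0^\top\hb)}{\partial X}\,x_0+\frac{\partial(x_0^\top\hb)}{\partial y}\,y_0\in\R^n,
 \qquad \hat r=\frac{\|\hf\|^2}{n}.
\end{equation}
Reverse-mode differentiation returns both gradients in one backward pass, whose cost is a constant multiple of the cost of computing $\hb$ \citep{BS83,GW08}.

The reason this works is short. By Stein's formula, the $i$-th leave-one-out residual differs from the $i$-th training residual by about $\tr(\Sigma\,\partial\hb/\partial x_i)$. The held-out vector has covariance $\Sigma$ and is independent of the training data, so $x_0^\top(\partial\hb/\partial x_i)x_0$ estimates this trace. In high dimension one such probe is already accurate. The same probe serves all $n$ observations, so a single gradient contains all $n$ corrections.

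\subsection{Contributions}
Two questions guide the paper.
\begin{itemize}
\item[(Q1)] Can the risk of an arbitrary algorithm be estimated at the optimal rate, with unknown $\Sigma$, at the cost of a constant number of fits?
\item[(Q2)] Are derivatives needed for this, or could a few well-chosen refits replace them?
\end{itemize}
Our results are the following.
\begin{itemize}
\item[i)] For every weakly differentiable $\hb$, the estimate \eqref{eq:main} satisfies a bound with numerical constants (Theorem~\ref{thm:main}). The dimension, the conditioning of $\Sigma$ and the number of iterations enter only through the risk and one sensitivity parameter. With two held-out observations there is an exactly unbiased version (Theorem~\ref{thm:unbiased}), a random-design counterpart of the estimate of \citet{S81}.
\item[ii)] The bound is minimax optimal in the sample size and in the sensitivity (Theorem~\ref{thm:lower}). With $K$ refits and no derivatives, the minimax rate is exactly $K^{-1/2}$ (Theorem~\ref{thm:calls}). On this class, one backward pass is therefore worth order $n$ refits.
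\item[iii)] The two applications in \citet{BT24} extend to arbitrary algorithms. One backward pass yields a whole risk curve and an early-stopping rule (Theorem~\ref{thm:path}), and $\hf$ yields debiased confidence intervals (Theorem~\ref{thm:debias}).
\item[iv)] The leave-one-out predictions are also recovered without a model for the responses (Theorem~\ref{thm:labels}) and, for smooth first-order methods, without Gaussianity (Theorem~\ref{thm:univ}).
\end{itemize}

\subsection{Related literature}
For known $\Sigma$, the trace correction is not new. It comes from the second-order Stein formula \citep{BZ21} and the chi-square type inequality of \citet{B23}. It underlies \citet{BT24} and \citet{TB24,TB26}, and \citet{B25} compares it with exact leave-one-out for convex M-estimators. Our Lemma~\ref{lem:chi} is a variant of that chi-square inequality which needs only second moments; its covariance computation goes back to \citet{RW78}. These works remove $\Sigma$ through identities specific to the algorithm. To our knowledge, its removal for all algorithms by \eqref{eq:main} is new, as are the unbiased estimate and the two lower bounds.

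Randomized trace estimation is due to \citet{G89} and \citet{H90}. It is combined with reverse-mode differentiation by \citet{NCB23} to evaluate Stein's estimate of the in-sample error. It is used by \citet{NLC24} for the leverage scores of convex minimizers, and by \citet{BT24} for the memory matrix. In all these works the probe is simulated. Here it is an observation, which is what supplies $\Sigma$. The gradient of a test prediction with respect to the training inputs is familiar from data attribution \citep{KL17}, where it serves to explain that one prediction.

For iterative algorithms, \citet{LRB23} track $n$ approximate leave-one-out trajectories and \citet{PWT24} analyze exact leave-one-out for gradient descent. \citet{HX24} estimate the risk of gradient iterates for designs with independent non-Gaussian entries. The proof of Theorem~\ref{thm:univ} uses the leave-one-out linearization familiar from \citet{EK18}. On the negative side, \citet{KB23} limit what black-box calls can reveal about stability. \citet{B23} used least squares to show that the error $n^{-1/2}$ of his estimate is sharp; Theorem~\ref{thm:lower} uses the same example against all estimates.

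\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, and $\|V\|_{L^q}=\E[\|V\|^q]^{1/q}$ for a random $V$. The orthogonal projection onto a subspace $U$ is $P_U$, the row space of a matrix is $\row(\cdot)$, and $\I_\Omega$ is an indicator. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

\section{Main results}
\subsection{Assumptions and sensitivity}
Let $Z=[X,y]$ have rows $z_1,\dots,z_n$, and let $z_0=(x_0,y_0)$. With
\[
 f=y-X\hb,\qquad D=\partial(x_0^\top\hb)/\partial Z\in\R^{n\times(p+1)},
\]
definition \eqref{eq:main} reads $\hf=f+Dz_0$.

\begin{assumption}\label{as:model}
The training and held-out observations are i.i.d.\ from \eqref{eq:model}. The dimension $p$ and the positive semi-definite matrix $\Sigma$ are arbitrary.
\end{assumption}

Write $x_i=\Sigma^{1/2}(g_{i1},\dots,g_{ip})^\top$ and $\varepsilon_i=\sigma g_{i,p+1}$ with $g_i\sim\N(0,I_{p+1})$. Let $G$ have rows $g_1,\dots,g_n$, and put
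\begin{equation}\label{eq:h}
 h=\begin{pmatrix}\Sigma^{1/2}(b^*-\hb)\\ \sigma\end{pmatrix},\qquad
 J_i=\frac{\partial h}{\partial g_i},\qquad R=\E[r],\qquad S^2=\sum_{i=1}^n\E\|J_i\|_\F^2 .
\end{equation}
We call $S$ the \emph{sensitivity} of the algorithm.

\begin{assumption}\label{as:alg}
The estimator $\hb$ is a function of $Z$ that is almost surely differentiable at the observed $Z$. The map $G\mapsto h$ is weakly differentiable, and $R$ and $S$ are finite.
\end{assumption}

Both differentiability conditions hold if $\hb$ is locally Lipschitz, $\Sigma$ is invertible and $\sigma>0$. Randomized algorithms are covered by conditioning on the seed. The examples of Section~\ref{sec:ex} have sensitivity of order one when $p\asymp n$.

\subsection{Estimation of the generalization error}
\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:alg},
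\begin{equation}\label{eq:bound}
 \E\bigl[(\sqrt{\hat r}-\sqrt r)^2\bigr]^{1/2}\le\epsilon_n:=\frac{\sqrt{2R}+10S}{\sqrt n}.
\end{equation}
Moreover, for any estimators $\hb^{(-i)}$ computed from $(z_k)_{1\le k\le n,\,k\ne i}$,
\begin{equation}\label{eq:loo}
 \frac1n\sum_{i=1}^n\E\Bigl[\bigl(\hf_i-(y_i-x_i^\top\hb^{(-i)})\bigr)^2\Bigr]
 \le\frac{3S^2}{n}+\frac1n\sum_{i=1}^n\E\|\Sigma^{1/2}(\hb-\hb^{(-i)})\|^2 .
\end{equation}
\end{theorem}

By the Cauchy--Schwarz inequality, \eqref{eq:bound} gives $\E|\hat r-r|\le2\sqrt R\,\epsilon_n+\epsilon_n^2$. Relative to $R$, the estimate is thus $\sqrt n$-consistent if $S^2=O(R)$, and consistent if $S^2=o(nR)$. If $S=O(1)$ and deleting an observation moves $\Sigma^{1/2}\hb$ by $O(n^{-1/2})$, then \eqref{eq:loo} recovers the leave-one-out residuals with root mean squared error $O(n^{-1/2})$.

Now take a second held-out observation $z_0'=(x_0',y_0')$, let $D'=\partial(x_0'^\top\hb)/\partial Z$, and define
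\begin{equation}\label{eq:ru}
 \hat r^{\,\rm u}=\frac1n\Bigl[(f+Dz_0)^\top(f+D'z_0')-(Dz_0')^\top(D'z_0)\Bigr].
\end{equation}

\begin{theorem}[Proof in Appendix~\ref{app:cons}]\label{thm:unbiased}
Under Assumptions~\ref{as:model} and~\ref{as:alg}, for all $n$ and $p$,
\[
 \E[\hat r^{\,\rm u}]=\E[r],\qquad \E\|Dz_0'\|^2=S^2,\qquad
 \E|\hat r^{\,\rm u}-r|\le2\sqrt R\,\epsilon_n+\epsilon_n^2+3S^2/n .
\]
\end{theorem}

The squared error on a held-out point is also unbiased, but it is not consistent. The estimate \eqref{eq:ru} has both properties. The second identity gives an unbiased estimate of the sensitivity at no further cost.

\subsection{The whole trajectory and early stopping}
Let $\hb^1,\dots,\hb^T$ be estimators computed by one program, for instance checkpoints of an iterative algorithm. Define $r_t,R_t,S_t$ for $\hb^t$ as in \eqref{eq:r} and \eqref{eq:h}. Applying Theorem~\ref{thm:main} to each would take $T$ backward passes. One pass suffices if each checkpoint has its own held-out observation $z_{0t}=(x_{0t},y_{0t})$. Put
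\begin{equation}\label{eq:path}
 \bar D=\frac{\partial}{\partial Z}\sum_{t=1}^Tx_{0t}^\top\hb^t,\qquad
 \hat r_t=\frac1n\|y-X\hb^t+\bar Dz_{0t}\|^2 .
\end{equation}

\begin{theorem}[Proof in Appendix~\ref{app:cons}]\label{thm:path}
Let Assumptions~\ref{as:model} and~\ref{as:alg} hold for each $\hb^t$. For every $t\le T$,
\[
 \E\bigl[(\sqrt{\hat r_t}-\sqrt{r_t})^2\bigr]^{1/2}\le n^{-1/2}\Bigl(\sqrt{2R_t}+11\bigl({\textstyle\sum_{s}S_s^2}\bigr)^{1/2}\Bigr).
\]
If $\hat t$ minimizes $\hat r_t$, then
$\E[\sqrt{r_{\hat t}}-\min_t\sqrt{r_t}]\le C\log(2T)\,n^{-1/2}\bigl(\sum_t(R_t+S_t^2)\bigr)^{1/2}$.
\end{theorem}

\subsection{Optimality}
The dependence on $S$ in \eqref{eq:bound} cannot be improved, even by an estimate that knows $\Sigma$, $\sigma$ and the algorithm, and has unlimited computing power.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $4\le k\le n/2$, $p=n-k$, $\Sigma=I_p$ and $\sigma=1$, and let $\hb$ be least squares. Then $R$ and $S$ do not depend on $b^*$, and $n/(2k)\le S^2/R\le9n/k$. Every statistic $\tilde r=\tilde r(z_0,\dots,z_n)\ge0$ satisfies
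\[
 \sup_{b^*}\E\bigl[(\sqrt{\tilde r}-\sqrt r)^2\bigr]\ge c\,\frac{R+S^2}{n}.
\]
\end{theorem}

As $k$ varies, $S^2/R$ takes every order of magnitude between $1$ and $n$. The condition $S^2=o(nR)$ is therefore the exact threshold for uniformly consistent risk estimation.

We turn to (Q2). A \emph{$K$-call procedure} sees $z_0,\dots,z_n$ and $\hb(Z)$. It may evaluate the map $\hb$ at $K$ further matrices in $\R^{n\times(p+1)}$, chosen adaptively and possibly at random, and it then returns $\tilde r\ge0$. This includes the bootstrap, refits on masked or synthetic data, and finite differences.

\begin{theorem}[Proof in Appendix~\ref{app:calls}]\label{thm:calls}
For $1\le K\le n$ and $p\ge4n+4$,
\[
 \frac cK\le\inf_{\tilde r}\ \sup\ \frac{\E[(\sqrt{\tilde r}-\sqrt r)^2]}{R+S^2}\le\frac CK .
\]
The infimum is over $K$-call procedures. The supremum is over models with $\sigma>0$ and deterministic algorithms that satisfy Assumptions~\ref{as:model} and~\ref{as:alg}.
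\end{theorem}

The upper bound is attained by leave-one-out on $K$ of the observations. On the same class, \eqref{eq:main} attains $C/n$ with one backward pass. The hard instance is adversarial: its covariance is singular and its algorithm depends on the range of $\Sigma$.

\subsection{Debiased estimation}
As in \citet{BT24}, inference on $b_j^*$ requires $\Sigma^{-1}e_j$. Define
\[
 \hb^{\rm debias}=\hb+n^{-1}\Sigma^{-1}X^\top\hf,\qquad \omega_j=(\Sigma^{-1})_{jj},\qquad
 \Omega_0=\bigl\{\|G\|_\op\le2\sqrt n+\sqrt{p+1}\bigr\}.
\]
The event $\Omega_0$ has probability at least $1-e^{-n/2}$ \citep[Theorem II.13]{DS01}.

\begin{theorem}[Proof in Appendix~\ref{app:debias}]\label{thm:debias}
Let Assumptions~\ref{as:model} and~\ref{as:alg} hold, and let $\Sigma$ have condition number at most $\kappa$. There are $\N(0,1)$ variables $\zeta_1,\dots,\zeta_p$ such that
\[
 \sum_{j=1}^p\Bigl(\E\Bigl[\I_{\Omega_0}\Bigl|\sqrt{n/\omega_j}\,(\hb_j^{\rm debias}-b_j^*)-\sqrt{\hat r}\,\zeta_j\Bigr|\Bigr]\Bigr)^2\le C\kappa\Bigl(1+\frac pn\Bigr)(R+S^2).
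\]
\end{theorem}

Suppose that $\kappa$, $p/n$ and $(R+S^2)/\sigma^2$ stay bounded, and let $a_n\to\infty$ arbitrarily slowly. Then for all but $a_n$ coordinates, the interval $\hb_j^{\rm debias}\pm1.96\sqrt{\omega_j\hat r/n}$ has asymptotic level $95\%$.

\subsection{Beyond the Gaussian linear model}
For general responses we differentiate in $X$ only, so the held-out point needs no label. The corrected predictions are
\begin{equation}\label{eq:u}
 \hat u=X\hb-\frac{\partial(x_0^\top\hb)}{\partial X}\,x_0 .
\end{equation}
If they are close to the leave-one-out predictions, then $n^{-1}\sum_i\ell(y_i,\hat u_i)$ is close to the leave-one-out criterion for every test loss $\ell$ that is Lipschitz in its second argument.

\begin{theorem}[Proof in Appendix~\ref{app:beyond}]\label{thm:labels}
Let the observations be i.i.d.\ with $x_i\sim\N(0,\Sigma)$ and $\Sigma$ invertible. Assume $\P(y_i\in\cdot\mid x_i)\le MQ(\cdot)$ for a constant $M$ and a probability measure $Q$. Let $X\mapsto\hb(X,y)$ be locally Lipschitz for each $y$, and let $\hb^{(-i)}$ be as in Theorem~\ref{thm:main}. Then
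\[
 \E\bigl[(\hat u_i-x_i^\top\hb^{(-i)})^2\bigr]\le
 M\,\E^{(i)}\Bigl[\|\Sigma^{1/2}(\hb-\hb^{(-i)})\|^2+3\Bigl\|\Sigma^{1/2}\frac{\partial\hb}{\partial x_i}\Sigma^{1/2}\Bigr\|_\F^2\Bigr],
\]
where under $\E^{(i)}$ the response $y_i$ is replaced by an independent draw from $Q$.
\end{theorem}

In classification the hypothesis on the labels always holds, with $M$ the number of classes and $Q$ uniform. The vector $\hb$ need not be a linear predictor. Applied to the incoming weights of a first-layer unit of a neural network, the theorem concerns the leave-one-out pre-activations of that unit.

Without Gaussianity, the algorithm must have some structure. Take $\hb_j=n^{-1}\sum_i(x_{ij}^2-1)$ with $p\asymp n$ and i.i.d.\ bounded standardized entries of third moment $m_3\ne0$. Then $x_i^\top(\hb-\hb^{(-i)})$ is close to $m_3p/n$, while the correction in \eqref{eq:u} tends to zero. We therefore consider first-order methods: $\hb^1=0$ and
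\begin{equation}\label{eq:smooth}
 v^t=\frac1n\sum_{i=1}^nx_i\psi_{ti}(y_i,x_i^\top\hb^t),\qquad
 \hb_j^{t+1}=n^{-1/2}\phi_{tj}(\sqrt n\,v_j^1,\dots,\sqrt n\,v_j^t).
\end{equation}
This allows momentum, mini-batches of size proportional to $n$, and non-convex losses. Let $\hb^{t,(-i)}$ be the iterate obtained with $\psi_{si}=0$ for all $s$, and let $\hat u^t$ be \eqref{eq:u} for $\hb^t$.

\begin{theorem}[Proof in Appendix~\ref{app:beyond}]\label{thm:univ}
Let the observations be i.i.d.\ with arbitrary responses, and let $p\le\gamma n$. Assume that $\Sigma=\E[x_ix_i^\top]$ satisfies $\|\Sigma\|_\op\le\kappa$ and that $\var(x_i^\top Ax_i)\le\kappa\|A\|_\F^2$ for every matrix $A$. Assume that $\psi_{si}(y,\cdot)$ and $\phi_{sj}$ are $C^2$ with first and second partial derivatives bounded by $\zeta$, that $|\psi_{si}|\le\zeta$, and that $\phi_{sj}(0)=0$. Then for all $i,t,L$, with $\Omega=\{\|X\|_\op^2\le Ln\}$,
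\[
 \E\bigl[\I_\Omega\,|\hat u_i^t-x_i^\top\hb^{t,(-i)}|\bigr]\le C(\zeta,t,\gamma,\kappa,L)\,n^{-1/2}.
\]
\end{theorem}

The variance condition does not require independent features. It holds for bounded linear images of independent standardized entries with bounded fourth moments, and for centered laws with a bounded Poincar\'e constant.

\section{Concrete examples}\label{sec:ex}
A Lipschitz bound on a likely event is enough to apply Theorem~\ref{thm:main}.

\begin{corollary}[Proof in Appendix~\ref{app:cons}]\label{cor:lip}
Let Assumption~\ref{as:model} hold and let $\hb$ be almost surely differentiable. Suppose that on a Borel set $\Omega$ of values of $G$, we have $\|h\|\le B$ and $h$ is $\Lambda n^{-1/2}$-Lipschitz for the Frobenius norm. Then
\[
 \E\bigl[\I_\Omega(\sqrt{\hat r}-\sqrt r)^2\bigr]^{1/2}\le n^{-1/2}\bigl(\sqrt2B+10\Lambda\sqrt{(p+1)/n}\bigr).
\]
\end{corollary}

In this section we take $\Omega=\Omega_0$ and $\sigma>0$, and we suppose that $p/n$, $\|\Sigma\|_\op$, $\|\Sigma^{-1}\|_\op$ and $\var(y_1)$ are bounded.

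\subsection{Ridge regression}
With $H=(X^\top X+n\lambda I_p)^{-1}$ and $\hb=HX^\top y$, direct differentiation gives
\[
 \hf=(1+x_0^\top Hx_0)f+(y_0-x_0^\top\hb)XHx_0 .
\]
The first term has norm of order $\sqrt n$ and the second of order one. The factor $(1-{\rm df}/n)^{-1}$ of generalized cross-validation is replaced by one plus the leverage of the held-out point.

\subsection{First-order and primal--dual methods}
Consider \eqref{eq:fom} with $\hb^1=0$ and $\zeta$-Lipschitz maps $\phi_t$ vanishing at zero. We have $v^t=n^{-1}X^\top Gh^t$, and on $\Omega_0$ the matrices $X$ and $G$ have operator norm $O(\sqrt n)$. Induction on $t$ then gives the hypothesis of Corollary~\ref{cor:lip}, with $B$ and $\Lambda$ independent of $n$. So \eqref{eq:main} is $\sqrt n$-consistent for all algorithms of \citet{BT24}, including ISTA, FISTA and their non-convex example.

Let $\mathcal K_{ts}$ be the total derivative of $\hb^t$ with respect to an additive perturbation of $v^s$, and let $f^s=y-X\hb^s$. The chain rule gives
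\[
 \hf^t=f^t+\sum_{s<t}\frac{x_0^\top\mathcal K_{ts}x_0}{n}f^s+\frac1n\sum_{s<t}(y_0-x_0^\top\hb^s)X\mathcal K_{ts}^\top x_0 .
\]
The weights in the first sum have conditional mean $\tr(\Sigma\mathcal K_{ts})/n$. These are the covariance-dependent weights $\check w_{t,s}$ of \citet{BT24}, which the memory matrix was designed to replace.

The recursions of \citet{TB26} alternate Lipschitz maps with multiplications by $n^{-1/2}G$ and $n^{-1/2}X^\top$, so the same induction applies. For Gaussian noise and squared error this gives a covariance-free estimate with rate $n^{-1/2}$, where their Theorem~3.8 has $n^{-1/4}$.

\subsection{Posterior means}
The estimator need not come from a recursion or a minimization. Let $\hb$ be the mean of the density proportional to $\exp(-\frac12\|y-Xb\|^2-n\rho(b))$, with $\rho$ $\mu$-strongly convex and minimized at zero. Its derivative in the direction $(\dot X,\dot y)$ is minus the posterior covariance of $b$ and $(y-Xb)^\top(\dot y-\dot Xb)$. The posterior satisfies a Poincar\'e inequality with constant $(n\mu)^{-1}$, so this derivative has norm at most
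\[
 (n\mu)^{-1}\,\E_{\rm post}\bigl[\|X^\top(\dot y-\dot Xb)+\dot X^\top(y-Xb)\|^2\bigr]^{1/2}.
\]
On the convex set $\Omega_0$ the posterior mode is bounded, and the mean squared distance to it is at most $p/(n\mu)$. The display is thus $O(n^{-1/2})\|[\dot X,\dot y]\|_\F$, and Corollary~\ref{cor:lip} applies.

\section{Efficient computation}
Formula \eqref{eq:main} needs the gradient of one scalar and one matrix-vector product. For programs built from piecewise analytic operations such as soft-thresholding, reverse-mode differentiation returns that gradient almost everywhere \citep{BP20}. The forward pass must be stored or recomputed from checkpoints.

As an illustration, take $\hb^{t+1}=\prox(\hb^t+\eta X^\top f^t/n)$ and let $P_t$ be the Jacobian of the proximal map at step $t$. Starting from $\lambda^T=x_{0T}$, compute for $t=T-1,\dots,1$
\[
 \mu^t=P_t^\top\lambda^{t+1},\qquad \lambda^t=x_{0t}+\mu^t-\tfrac\eta nX^\top X\mu^t .
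\]
The gradient in \eqref{eq:path} is then
\[
 \bar D=\frac\eta n\sum_{t<T}\Bigl[\,f^t(\mu^t)^\top-X\mu^t(\hb^t)^\top,\ \ X\mu^t\,\Bigr].
\]
An iterate that is not a checkpoint gets $x_{0t}=0$. For a separable penalty the total cost is $O(Tnp)$, against $O(T^2np)$ for the randomized computation of the memory matrix.

\section{Discussion}
For Gaussian designs, risk estimation does not require a separate formula for each algorithm. The sensitivity determines the minimax accuracy, and one backward pass attains it. Relative to the memory matrix, the price is one observation left out of training.

Some limitations remain. Discontinuous procedures, such as best subset selection, are not weakly differentiable and are not covered. For an unstable iteration $S$ may grow exponentially in $t$, and then so does our bound. Theorem~\ref{thm:calls} does not say how many refits are needed for a well-conditioned $\Sigma$ and a globally Lipschitz algorithm. Theorem~\ref{thm:univ} requires smooth updates and bounded scores. Finally, the paper is theoretical, and we have not run simulations.

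\begin{thebibliography}{99}\small
\bibitem[Baur and Strassen(1983)]{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 22, 1983.
\bibitem[Bellec(2023)]{B23} P.~C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. \emph{Inf. Inference}, 12, 2023.
\bibitem[Bellec(2025--2026)]{B25} P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624 and arXiv:2611.21877.
\bibitem[Bellec and Tan(2024)]{BT24} P.~C. Bellec and K.~Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.
\bibitem[Bellec and Zhang(2021)]{BZ21} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Bolte and Pauwels(2020)]{BP20} J.~Bolte and E.~Pauwels. A mathematical model for automatic differentiation in machine learning. \emph{NeurIPS}, 2020.
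\bibitem[Davidson and Szarek(2001)]{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[El~Karoui(2018)]{EK18} N.~El~Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem[Girard(1989)]{G89} D.~Girard. A fast `Monte-Carlo cross-validation' procedure for large least squares problems with noisy data. \emph{Numer. Math.}, 56, 1989.
\bibitem[Griewank and Walther(2008)]{GW08} A.~Griewank and A.~Walther. \emph{Evaluating Derivatives}. SIAM, second edition, 2008.
\bibitem[Han and Xu(2024)]{HX24} Q.~Han and X.~Xu. Gradient descent inference in empirical risk minimization. arXiv:2412.09498.
\bibitem[Hutchinson(1990)]{H90} M.~F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 19, 1990.
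\bibitem[Janson(1997)]{J97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Kim and Barber(2021)]{KB23} B.~Kim and R.~F. Barber. Black-box tests for algorithmic stability. arXiv:2111.15546.
\bibitem[Koh and Liang(2017)]{KL17} P.~W. Koh and P.~Liang. Understanding black-box predictions via influence functions. \emph{ICML}, 2017.
\bibitem[Luo et~al.(2023)]{LRB23} Y.~Luo, Z.~Ren and R.~F. Barber. Iterative approximate cross-validation. \emph{ICML}, 2023.
\bibitem[Nobel et~al.(2022)]{NCB23} P.~Nobel, E.~Cand\`es and S.~Boyd. Tractable evaluation of Stein's unbiased risk estimate with convex regularizers. arXiv:2211.05947.
\bibitem[Nobel et~al.(2024)]{NLC24} P.~Nobel, D.~LeJeune and E.~Cand\`es. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781.
\bibitem[Patil et~al.(2024)]{PWT24} P.~Patil, Y.~Wu and R.~J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793.
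\bibitem[Rahnama~Rad and Maleki(2020)]{RM20} K.~Rahnama~Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. Ser. B}, 82, 2020.
\bibitem[Rogers and Wagner(1978)]{RW78} W.~H. Rogers and T.~J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6, 1978.
\bibitem[von Rosen(1988)]{vR88} D.~von Rosen. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.}, 15, 1988.
\bibitem[Stein(1981)]{S81} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Tan and Bellec(2024)]{TB24} K.~Tan and P.~C. Bellec. Estimating generalization performance along the trajectory of proximal SGD in robust regression. arXiv:2410.02629.
\bibitem[Tan and Bellec(2026)]{TB26} K.~Tan and P.~C. Bellec. Generalization error estimation for primal--dual algorithms in non-smooth regression. arXiv:2608.13870.
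\end{thebibliography}

\appendix
\section{Preliminaries}
Let $g\sim\N(0,I_d)$, and let $u:\R^d\to\R^d$ be weakly differentiable with $u(g)$ and $\nabla u(g)$ square integrable. We use the following standard facts.
\begin{itemize}
\item[(F1)] The Gaussian Poincar\'e inequality: $\E\|u-\E u\|^2\le\E\|\nabla u\|_\F^2$.
\item[(F2)] The second-order Stein formula \citep{BZ21}:
\[
 \E(g^\top u-\tr\nabla u)^2=\E\|u\|^2+\E\tr[(\nabla u)^2]\le\E\|u\|^2+\E\|\nabla u\|_\F^2 .
\]
\item[(F3)] For a fixed matrix $A$, $\E[g^\top Ag]=\tr A$ and $\var(g^\top Ag)=\frac12\|A+A^\top\|_\F^2\le2\|A\|_\F^2$.
\item[(F4)] Hypercontractivity \citep[Chapter 5]{J97}: a polynomial $P(g)$ of degree at most two, with values in a Euclidean space, satisfies $\|P\|_{L^q}\le(q-1)\|P\|_{L^2}$ for $q\ge2$. With $q=4$ and H\"older's inequality, $\|P\|_{L^1}\ge\|P\|_{L^2}/9$.
\item[(F5)] Let $W$ be a $p\times p$ standard Wishart matrix with $p+k$ degrees of freedom. Then $1/(W^{-1})_{11}\sim\chi^2_{k+1}$, so $\E\tr W^{-1}=p/(k-1)$ for $k\ge2$. For $k\ge4$ \citep{vR88},
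\[
 \E\tr W^{-2}=\frac{p(p+k-1)}{k(k-1)(k-3)},\qquad
 \E(\tr W^{-1})^2\le p^2\,\E[(W^{-1})_{11}^2]=\frac{p^2}{(k-1)(k-3)} .
\]
\item[(F6)] Let a function be smooth outside an algebraic set of codimension at least two. It is then absolutely continuous on almost every coordinate line. Hence it is weakly differentiable if it and its gradient are square integrable.
\end{itemize}
For a fixed unit vector $e$, apply (F2) to each vector field $u_je$. This gives $\E(g^\top e\,u_j-\partial_eu_j)^2=\E u_j^2+\E(\partial_eu_j)^2$. Using $a^2\le2(a-b)^2+2b^2$ and summing over $j$,
\begin{equation}\label{eq:weighted}
 \E\bigl[(g^\top e)^2\|u\|^2\bigr]\le2\E\|u\|^2+4\E\|\nabla u\|_\F^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We have $r=\|h\|^2$ and $y_i-x_i^\top\hb=g_i^\top h$ for $0\le i\le n$. Each $z_i$ is the image of $g_i$ under the same linear map, so moving $z_i$ in the direction $z_0$ amounts to moving $g_i$ in the direction $g_0$. Since $x_0^\top\hb=y_0-g_0^\top h$,
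\begin{equation}\label{eq:white}
 (Dz_0)_i=-g_0^\top J_ig_0,\qquad \hf_i=g_i^\top h-g_0^\top J_ig_0 .
\end{equation}
Let $\E_i$ denote integration over $g_i$ alone, and set
\[
 a_i=\E_ih,\qquad \tf_i=g_i^\top a_i,\qquad s_i^2=\E\|J_i\|_\F^2 .
\]
Then $\sum_is_i^2=S^2$, and $\E\|h-a_i\|^2\le s_i^2$ by (F1).

\begin{lemma}\label{lem:loo}
If $a$ is a square integrable function of $(g_k)_{1\le k\le n,\,k\ne i}$, then $\E(\hf_i-g_i^\top a)^2\le\E\|h-a\|^2+3s_i^2$. In particular $\E\|\hf-\tf\|^2\le4S^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:white},
\[
 \hf_i-g_i^\top a=\bigl[g_i^\top(h-a)-\tr J_i\bigr]-\bigl[g_0^\top J_ig_0-\tr J_i\bigr].
\]
By (F2), applied conditionally on the other rows, the first bracket has second moment at most $\E\|h-a\|^2+s_i^2$. Given $G$, the first bracket is fixed, and by (F3) the second is centered with variance at most $2\|J_i\|_\F^2$. This proves the first claim. The second follows by taking $a=a_i$.
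\end{proof}

Taking $a=(\Sigma^{1/2}(b^*-\hb^{(-i)}),\sigma)$ proves \eqref{eq:loo}. Inequality \eqref{eq:bound} follows from the triangle inequality, the bound $\|\hf-\tf\|_{L^2}\le2S$, and the next lemma with $K=n$.

\begin{lemma}\label{lem:chi}
For $1\le K\le n$, $\ \bigl\|(\sum_{i\le K}\tf_i^2)^{1/2}-\sqrt{Kr}\bigr\|_{L^2}\le\sqrt{2R}+8S$.
\end{lemma}
\begin{proof}
All sums run over indices at most $K$.

\emph{Step 1: a centered sum.} Let $\varphi(g,a)=((g^\top a)^2-\|a\|^2)/\|a\|$, with $\varphi(g,0)=0$. For fixed nonzero $a,a'$ whose angle has cosine $\theta$, (F3) gives
\[
 \E\bigl(\varphi(g,a)-\varphi(g,a')\bigr)^2=2(\|a\|-\|a'\|)^2+4\|a\|\|a'\|(1-\theta^2)\le4\|a-a'\|^2,
\]
because $1-\theta^2\le2(1-\theta)$. The bound also holds if $a'=0$, since $\E\varphi(g,a)^2=2\|a\|^2$.

Put $\varphi_i=\varphi(g_i,a_i)$ and, for $k\ne i$, $\varphi_{ik}=\varphi(g_i,\E_ka_i)$. The variable $\varphi_{ik}$ does not depend on $g_k$, and $\E_i\varphi_i=\E_i\varphi_{ik}=0$. Therefore
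\[
 \E[\varphi_i\varphi_k]=\E[(\varphi_i-\varphi_{ik})(\varphi_k-\varphi_{ki})].
\]
By Jensen's inequality, $\E(\varphi_i-\varphi_{ik})^2\le4\E\|\E_i(h-a_k)\|^2\le4s_k^2$. Hence $\E[\varphi_i\varphi_k]\le4s_is_k$. Also $\E\varphi_i^2\le2R$. The sum $\Phi=\sum_i\varphi_i$ thus satisfies
\begin{equation}\label{eq:Phi}
 \E\Phi^2\le K(2R+4S^2).
\end{equation}

\emph{Step 2: a common scale.} Let $\xi_i=g_i^\top a_i/\|a_i\|$, where $a_i/\|a_i\|$ is a fixed unit vector if $a_i=0$. Let $\delta_i=\sqrt r-\|a_i\|$, so that $|\delta_i|\le\|h-a_i\|$. By (F1) and \eqref{eq:weighted}, conditionally on the other rows,
\begin{equation}\label{eq:delta}
 \E\delta_i^2\le s_i^2,\qquad \E[\xi_i^2\delta_i^2]\le6s_i^2 .
\end{equation}
With $\xi=(\xi_i)_{i\le K}$, we have
\[
 \tf_i=\sqrt r\,\xi_i-\delta_i\xi_i,\qquad \sqrt r\,(\|\xi\|^2-K)=\Phi+\sum_i\delta_i(|\xi_i|-1)(|\xi_i|+1).
\]
By the Cauchy--Schwarz inequality, the last sum is at most $(\sum_i\delta_i^2(\xi_i^2+1))^{1/2}(\|\xi\|+\sqrt K)$ in absolute value. Divide the second identity by $\|\xi\|+\sqrt K$ and combine it with the first:
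\[
 \Bigl|\Bigl(\sum_i\tf_i^2\Bigr)^{1/2}-\sqrt{Kr}\Bigr|\le\Bigl(\sum_i\delta_i^2\xi_i^2\Bigr)^{1/2}+\frac{|\Phi|}{\sqrt K}+\Bigl(\sum_i\delta_i^2(\xi_i^2+1)\Bigr)^{1/2}.
\]
By \eqref{eq:Phi} and \eqref{eq:delta}, the right side has $L^2$ norm at most $\sqrt{2R}+(\sqrt6+2+\sqrt7)S$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:unbiased} and~\ref{thm:path} and of Corollary~\ref{cor:lip}}\label{app:cons}
\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Let $\hf'=f+D'z_0'$ and $\hat r'=\|\hf'\|^2/n$. As in \eqref{eq:white}, $(Dz_0')_i=-g_0^\top J_ig_0'$ and $(D'z_0)_i=-g_0'^\top J_ig_0$. By independence of $g_0$ and $g_0'$,
\[
 \E[\hf_i\hf_i'\mid G]=(g_i^\top h-\tr J_i)^2,\qquad \E[(Dz_0')_i(D'z_0)_i\mid G]=\tr(J_i^2).
\]
By (F2) the difference has expectation $R$, which proves unbiasedness. Next, $\E[(Dz_0')_i^2\mid G]=\|J_i\|_\F^2$, and likewise for $D'z_0$. This proves the second identity. Finally,
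\[
 \hat r^{\,\rm u}=\frac{\hat r+\hat r'}2-\frac{\|\hf-\hf'\|^2}{2n}-\frac{(Dz_0')^\top(D'z_0)}n .
\]
By (F3), $\E\|\hf-\hf'\|^2\le4S^2$, so the last two terms have total $L^1$ norm at most $3S^2/n$. Apply Theorem~\ref{thm:main} to $\hat r$ and $\hat r'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\hf^t$ be \eqref{eq:main} for $\hb^t$ and $z_{0t}$. Then $y-X\hb^t+\bar Dz_{0t}=\hf^t-e^t$, where $e_i^t=\sum_{s\ne t}g_{0s}^\top J_i^sg_{0t}$. Given $G$, the vector $e^t$ is a Gaussian polynomial of degree two with
\[
 \E[\|e^t\|^2\mid G]\le V:=\sum_{s,i}\|J_i^s\|_\F^2,\qquad \E V=\sum_sS_s^2 .
\]
With Theorem~\ref{thm:main}, this proves the first claim. For $q=\max(2,\log T)$, (F4) gives
\[
 \E[\max_t\|e^t\|\mid G]\le T^{1/q}(q-1)\sqrt V\le C\log(2T)\sqrt V .
\]
Theorem~\ref{thm:main} also gives $\E\max_t(\|\hf^t\|-\sqrt{nr_t})^2\le C\sum_t(R_t+S_t^2)$. The second claim follows, since $\sqrt{r_{\hat t}}-\min_t\sqrt{r_t}\le2\max_t|\sqrt{\hat r_t}-\sqrt{r_t}|$.
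\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Extend $h$ from $\Omega$ by Kirszbraun's theorem and project onto the ball of radius $B$. The result $\bar h$ is $\Lambda n^{-1/2}$-Lipschitz with values in $\R^{p+1}$, so its Jacobian has squared Frobenius norm at most $(p+1)\Lambda^2/n$. It equals $h$ on $\Omega$, and the two Jacobians agree almost everywhere on $\Omega$. After \eqref{eq:white}, Appendix~\ref{app:main} uses only weak differentiability and square integrability, so it applies to $\bar h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Risk and sensitivity.} Let $W=X^\top X$. Then $b^*-\hb=-W^{-1}X^\top\varepsilon$ does not depend on $b^*$, and $R=1+p/(k-1)=(n-1)/(k-1)$. Differentiating $X^\top Gh=0$ gives
\[
 \partial\hb/\partial g_{ij}=W^{-1}\bigl(f_ie_j\I_{\{j\le p\}}+h_jx_i\bigr).
\]
Since $X^\top f=0$, the cross terms sum to zero and $\sum_i\|J_i\|_\F^2=\|f\|^2\tr W^{-2}+r\tr W^{-1}$. Given $X$, the means of $\|f\|^2$ and $r$ are $k$ and $1+\tr W^{-1}$. By (F5),
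\[
 \frac{p}{k-3}R\le S^2\le\Bigl(\frac{2p}{k-3}+1\Bigr)R .
\]
This implies $n/(2k)\le S^2/R\le9n/k$. Assumption~\ref{as:alg} holds by (F6).

\emph{Lower bound.} Take the prior $b^*\sim\N(0,\tau^2I_p)$. Given $z_0,\dots,z_n$, the posterior is normal with covariance $\Gamma=(W_++\tau^{-2}I_p)^{-1}$, where $W_+=W+x_0x_0^\top$. Let $r'$ be \eqref{eq:r} with $b^*$ replaced by an independent posterior draw. The Bayes risk is at least the mean posterior variance of $\sqrt r$. Hence, by the Cauchy--Schwarz inequality,
\[
 \E(\sqrt{\tilde r}-\sqrt r)^2\ge\tfrac12\E(\sqrt r-\sqrt{r'})^2\ge\frac{(\E|r-r'|)^2}{8R}.
\]
Given the data, $r-r'$ is a Gaussian polynomial of degree two with second moment at least $4\|\Gamma\|_\F^2$. By (F4), $\E|r-r'|\ge\frac29\E\|\Gamma\|_\F$, and this lower bound increases to $\frac29\E\|W_+^{-1}\|_\F$ as $\tau\to\infty$.

Let $W_{++}$ be obtained from $W_+$ by adding $k$ more independent rows. The matrix $W_+^{-1}-W_{++}^{-1}$ lies between $0$ and $W_+^{-1}$ and has rank at most $k$. By (F5),
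\[
 \E\|W_+^{-1}\|_\F\ge k^{-1/2}\,\E\tr(W_+^{-1}-W_{++}^{-1})=k^{-1/2}\Bigl(\frac pk-\frac p{2k}\Bigr).
\]
The supremum in the theorem is therefore at least $p^2/(648k^3R)$. Since $R\le8p/(3k)$ and $R+S^2\le10nR/k$, this is at least $c(R+S^2)/n$. \qed

\section{Proof of Theorem~\ref{thm:calls}}\label{app:calls}
\subsection{Upper bound}
For $i\le K$, call the algorithm with $z_i$ replaced by $z_0$, and let $\check f_i$ be the residual of that fit at $z_i$. Then $\check f_i=g_i^\top h^{(i)}$, where $h^{(i)}$ is $h$ with $g_i$ replaced by $g_0$. So $\E(\check f_i-\tf_i)^2=\E\|h-a_i\|^2\le s_i^2$. By Lemma~\ref{lem:chi}, the estimate $\tilde r=K^{-1}\sum_{i\le K}\check f_i^2$ satisfies $\|\sqrt{\tilde r}-\sqrt r\|_{L^2}\le(\sqrt{2R}+9S)/\sqrt K$.

\subsection{Lower bound}
We construct a random instance in which each call reveals essentially one Gaussian number. Count the initial evaluation $\hb(Z)$ as a call, so that there are $N=K+1\le n+1$ calls. Let $d=2n+1$, $b^*=0$ and $\sigma=1$.

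\emph{The instance.} Let $U$ be a uniformly random $d$-dimensional subspace of $\R^p$, and let $\Sigma=P_U$. Independently, let $\tau$ be uniform on $\{1,1+N^{-1/2}\}$. Given $(U,\tau)$, draw $u\sim\N(0,\tau P_U/d)$ and independent vectors $\xi_m\sim\N(0,P_{U^\perp})$ for $m\in\mathbb Z^{n\times p}$. Fix $\Lambda,\epsilon>0$. Call a design $X'$ \emph{valid} if $\|X'P_{U^\perp}\|_\F<\epsilon$ and $X'P_U$ has rank $n$. The algorithm ignores the responses. It returns $0$ on an invalid design, and otherwise
\[
 \hb(X')=u-P_{\row(X'P_U)}u+\Lambda\,\xi_{\lfloor X'/\epsilon\rfloor},
\]
with the integer part taken entrywise. Almost surely, this map is smooth near the observed $X$. Its last term is annihilated by $\Sigma$, so it affects neither $r$ nor $S$.

\emph{Its sensitivity.} In orthonormal coordinates of $U$, the design $X$ is a standard Gaussian $n\times d$ matrix. Write $\pi=u-P_{\row(X)}u=u-X^\top\alpha$ with $\alpha=(XX^\top)^{-1}Xu$, so that $h=(-\pi,1)$. Differentiating this expression and the identity $X\pi=0$ gives
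\[
 \dot\pi=-P_{\row(X)^\perp}\dot X^\top\alpha-X^\top(XX^\top)^{-1}\dot X\pi .
\]
The two terms are orthogonal, so $\sum_i\|J_i\|_\F^2=(d-n)\|\alpha\|^2+\|\pi\|^2\tr(XX^\top)^{-1}$. By (F5), $\E\tr(XX^\top)^{-1}=1$, and rotation invariance then gives $\E\|\alpha\|^2=\|u\|^2/d$. Hence $S^2\le2\|u\|^2$ and $R\le1+\|u\|^2$, and Assumption~\ref{as:alg} holds by (F6).

The average of $R+S^2$ over instances is at most $7$. It thus suffices to show, for a fixed procedure and suitable $\Lambda,\epsilon$, that
\begin{equation}\label{eq:goal}
 \E\min\{1,(\sqrt{\tilde r}-\sqrt r)^2\}\ge c/N,
\end{equation}
where the expectation now includes the instance. The loss is bounded, so we may pass to limits in total variation. We may assume that the $N$ queried designs are distinct.

\emph{Step 1: letting $\epsilon\to0$.} Consider an ideal oracle for which $X'$ is valid if it has rank $n$ and $\row(X')\subset U$. It answers the $k$-th valid call by $u-P_{\row(X')}u+\Lambda\xi_k$, with $\xi_1,\dots,\xi_N$ independent $\N(0,P_{U^\perp})$. The real and ideal experiments can be coupled to agree, unless two calls fall in the same grid cell or some call has $0<\|X'P_{U^\perp}\|_\F<\epsilon$. The ideal experiment does not depend on $\epsilon$, so the probability of these exceptions tends to zero with $\epsilon$.

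\emph{Step 2: valid calls stay in the span of the data.} Let $V={\rm span}(x_0,\dots,x_n)$, $u_\perp=u-P_Vu$ and $w_k=\xi_k+u_\perp/\Lambda$. Consider a second oracle that requires $\row(X')\subset V$ in place of $\row(X')\subset U$. It answers the $k$-th valid call by
\begin{equation}\label{eq:answer}
 (u^\top\nu_k)\nu_k+\Lambda w_k,
\end{equation}
where $\nu_k\in V$ is a unit normal to $\row(X')$, known to the procedure. All calls made to this oracle are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the data, the procedure's seed, $P_Vu$ and $w_1,\dots,w_N$. The two oracles therefore give the same transcript almost surely, provided that
\begin{equation}\label{eq:null}
 \P(v\in U\setminus V)=0\quad\text{for every $\mathcal F$-measurable vector }v .
\end{equation}
To prove \eqref{eq:null}, let $E={\rm span}(V,w_1,\dots,w_N)$. Since $p-d\ge N$, the $\xi_k$ are linearly independent in $U^\perp$, so $E\cap U=V$. This settles the case $v\in E$. The joint law of $U$ and the vectors $x_i,u,\xi_k$ is rotation invariant. Hence the law of $U$ given $\mathcal F$ is invariant under the rotations that fix $E$ pointwise. If $v\notin E$, its orbit under these rotations is a sphere whose affine span has dimension $p-n-1-N>d$. This sphere meets any $d$-dimensional subspace in a null set, which proves \eqref{eq:null}.

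\emph{Step 3: letting $\Lambda\to\infty$.} Condition on the data, $\tau$, $P_Vu$ and $\|u_\perp\|$; these determine $r$. The law of $(w_1,\dots,w_N)$ is invariant under rotations of $V^\perp$, so it is obtained from the law of its Gram matrix by a kernel depending only on $V$. That Gram matrix is $W+\Lambda^{-2}\|u_\perp\|^2\mathbf 1\mathbf 1^\top$, where $W$ is an $N\times N$ standard Wishart matrix with $p-d\ge N$ degrees of freedom. Now $W$ has a density, and translation is continuous in $L^1$. So as $\Lambda\to\infty$, the conditional law of $(w_k)$ converges in total variation to a law that depends only on $V$. In the limit the procedure can simulate the $w_k$, and \eqref{eq:answer} reveals only $u^\top\nu_k$.

\emph{Step 4: a two-point bound.} What remains is at most $N$ adaptively chosen linear measurements of $P_Vu\sim\N(0,\tau P_V/d)$. By Gram--Schmidt orthogonalization, they can be generated from independent $\eta_1,\dots,\eta_N\sim\N(0,\tau)$, with $\eta_1=\sqrt d\,u^\top\nu_1$ coming from the initial call. The target is
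\[
 r=1+\eta_1^2/d+\tau\chi,\qquad \chi=\|u_\perp\|^2/\tau\sim\chi^2_n/d,
\]
where $\chi$ is independent of $\tau$, the data and the $\eta_k$. Reveal $\chi$ as well, and let $\P_0,\P_1$ be the laws of the observations under the two values of $\tau$. With $\delta=N^{-1/2}$,
\[
 {\rm KL}(\P_0\|\P_1)=\frac N2\Bigl(\log(1+\delta)-\frac\delta{1+\delta}\Bigr)\le\frac14 .
\]
By Pinsker's inequality their total variation distance is below $0.36$. Choose absolute constants $c_1,C_1$ such that the event $\{\eta_1^2\le C_1,\ c_1\le\chi\le C_1\}$ has $\P_0$-probability at least $3/4$. On this event the two possible values of $\sqrt r$ differ by at least $c_2\delta$, so $\sqrt{\tilde r}$ is at distance at least $c_2\delta/2$ from one of them. The expected loss is thus at least $\frac12(0.75-0.36)\min\{1,c_2^2\delta^2/4\}$. Taking $\Lambda$ large and then $\epsilon$ small proves \eqref{eq:goal}. \qed

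\section{Proof of Theorem~\ref{thm:debias}}\label{app:debias}
The unit vectors $v_j=(\Sigma^{-1/2}e_j,0)/\sqrt{\omega_j}\in\R^{p+1}$ satisfy $\sum_jv_jv_j^\top\preceq\kappa I$, because $\omega_j\ge1/\|\Sigma\|_\op$. With $q_j=Gv_j\sim\N(0,I_n)$,
\[
 \sqrt{n/\omega_j}\,(\hb_j^{\rm debias}-b_j^*)=n^{-1/2}(q_j^\top\hf-nv_j^\top h).
\]
Fix $j$. View $\tf$ as a function of $q_j$, holding the independent matrix $G(I-v_jv_j^\top)$ fixed. Then
\[
 \partial\tf_i/\partial q_{ji}=v_j^\top a_i,\qquad \partial\tf_i/\partial q_{jk}=g_i^\top\E_i[J_kv_j]\quad(k\ne i).
\]
By Jensen's inequality, $\E\|\partial\tf/\partial q_j\|_\F^2\le nm_j$, where
\[
 m_j=\E(v_j^\top h)^2+\sum_k\E\|J_kv_j\|^2,\qquad \sum_jm_j\le\kappa(R+S^2).
\]
Let $\bar f^j$ be the average of $\tf$ over $q_j$. Let $\zeta_j=q_j^\top\bar f^j/\|\bar f^j\|$, using a fixed unit vector if $\bar f^j=0$. This variable is exactly $\N(0,1)$. Now
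\begin{align*}
 q_j^\top\hf-nv_j^\top h-\|\hf\|\zeta_j
 ={}&q_j^\top(\hf-\tf)+\Bigl[q_j^\top(\tf-\bar f^j)-\sum_iv_j^\top a_i\Bigr]\\
 &+\sum_iv_j^\top(a_i-h)+(\|\bar f^j\|-\|\hf\|)\zeta_j .
\end{align*}
For each of the four terms we bound the sum over $j$ of its squared $L^1$ norm on $\Omega_0$.
\begin{itemize}
\item The first gives at most $\kappa\,\E[\I_{\Omega_0}\|G\|_\op^2\|\hf-\tf\|^2]\le C\kappa(n+p)S^2$, by Lemma~\ref{lem:loo}.
\item The second gives at most $2n\sum_jm_j$, by (F2) and (F1) in the variable $q_j$.
\item The third gives at most $\kappa n\sum_i\E\|a_i-h\|^2\le\kappa nS^2$.
\item The fourth gives at most $\sum_j\E\|\bar f^j-\hf\|^2\le2n\sum_jm_j+8pS^2$, by the Cauchy--Schwarz inequality, (F1) and Lemma~\ref{lem:loo}.
\end{itemize}
Adding these bounds and dividing by $n$ proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:labels} and~\ref{thm:univ}}\label{app:beyond}
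\begin{proof}[Proof of Theorem~\ref{thm:labels}]
The law of $(X,y)$ is dominated by the product of the Gaussian law and $Q^{\otimes n}$. So the derivative in \eqref{eq:u} exists almost surely by Rademacher's theorem. For any nonnegative variable, $\E[\cdot]\le M\E^{(i)}[\cdot]$. Under $\E^{(i)}$, the vector $g_i=\Sigma^{-1/2}x_i$ is standard normal and independent of everything else. With $w=\Sigma^{1/2}(\hb-\hb^{(-i)})$ and $J=\partial w/\partial g_i=\Sigma^{1/2}(\partial\hb/\partial x_i)\Sigma^{1/2}$,
\[
 \hat u_i-x_i^\top\hb^{(-i)}=[g_i^\top w-\tr J]-[g_0^\top Jg_0-\tr J].
\]
If the bound in the theorem is finite, conclude by (F2) and (F3) as in Lemma~\ref{lem:loo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Here $C$ depends on $(\zeta,t,\gamma,\kappa,L)$. Fix $i$, and let $A$ be $n^{-1/2}X$ with row $i$ set to zero. The event $\Omega'=\{\|A\|_\op^2\le L\}$ contains $\Omega$ and is independent of $(x_i,y_i)$. For $w=(w^s)_{s<t}$ with $w^s\in\R^p$, define $\beta^1(w)=0$ and
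\[
 \nu^s(w)=A^\top\psi_s(y,A\beta^s(w))+w^s,\qquad \beta^{s+1}(w)=\phi_s(\nu^1(w),\dots,\nu^s(w)),
\]
with $\psi_s,\phi_s$ acting coordinatewise. These maps do not depend on $(x_i,y_i)$. We have
\[
 \sqrt n\,\hb^{t,(-i)}=\beta^t(0),\qquad \sqrt n\,\hb^t=\beta^t(w)\ \text{ for }\ w^s=n^{-1/2}c_sx_i,\quad c_s=\psi_{si}(y_i,x_i^\top\hb^s).
\]
We use this $w$ from now on. On $\Omega$, $\|x_i\|^2\le Ln$ and so $\|w\|\le C$.

Let $K_{ts}(w)=\partial\beta^t/\partial w^s$. It is a sum of boundedly many products of $A$, $A^\top$ and bounded diagonal matrices. On $\Omega'$ every intermediate vector is $C$-Lipschitz in $w$, so each diagonal factor is $C$-Lipschitz in $w$ for the Frobenius norm. Therefore, on $\Omega'$,
\begin{equation}\label{eq:K}
 \|K_{ts}(0)\|_\op+\|K_{ts}(w)\|_\op\le C,\qquad \|K_{ts}(w)-K_{ts}(0)\|_\F\le C\|w\| .
\end{equation}
We show that the true correction and its estimate are both close to $\Theta=n^{-1}\sum_{s<t}c_s\tr(\Sigma K_{ts}(0))$.

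\emph{The true correction.} A coordinatewise map $\phi$ with bounded first and second derivatives satisfies
\[
 \|\phi(a+\ell+e)-\phi(a)-\nabla\phi(a)\ell\|\le C(\|\ell\|_4^2+\|e\|).
\]
Apply this at each step of the recursion, with $a$ the argument at $w=0$, $\ell$ its linear part in $w$ and $e$ the remainder. By induction, on $\Omega'$,
\[
 \Bigl\|\beta^t(w)-\beta^t(0)-\sum_{s<t}K_{ts}(0)w^s\Bigr\|\le\frac Cn\sum_B\|Bx_i\|_4^2 .
\]
Here $B$ ranges over the Jacobians at $w=0$ of the vectors $\nu^{s'}$ and $A\beta^{s'}$ with respect to the $w^s$, and we used $|c_s|\le\zeta$. These matrices are independent of $x_i$ and have operator norm at most $C$ on $\Omega'$. The hypotheses give $\E(v^\top x_i)^4\le(\kappa+\kappa^2)\|v\|^4$, so $\E[\I_{\Omega'}\|Bx_i\|_4^2]\le C\sqrt n$. Taking the inner product with $n^{-1/2}x_i$,
\[
 \E\Bigl[\I_\Omega\Bigl|x_i^\top(\hb^t-\hb^{t,(-i)})-\frac1n\sum_{s<t}c_s\,x_i^\top K_{ts}(0)x_i\Bigr|\Bigr]\le Cn^{-1/2}.
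\]
By the variance condition and \eqref{eq:K}, on $\Omega'$ each quadratic form is within $C\sqrt n$ of $\tr(\Sigma K_{ts}(0))$ in $L^1$. Hence $\E[\I_\Omega|x_i^\top(\hb^t-\hb^{t,(-i)})-\Theta|]\le Cn^{-1/2}$.

\emph{The estimated correction.} Let $J^t=\partial\hb^t/\partial x_i$. By the chain rule, with gradients in $x_i$,
\[
 J^t=\frac1n\sum_{s<t}K_{ts}(w)\bigl(c_sI_p+x_i\nabla c_s^\top\bigr),\qquad
 \nabla c_s=\psi_{si}'(y_i,x_i^\top\hb^s)\bigl(\hb^s+(J^s)^\top x_i\bigr).
\]
On $\Omega$ we have $\|\hb^s\|\le C$, since $\psi$ is bounded and $\phi(0)=0$. Induction then gives $\|\nabla c_s\|\le C$ and $\|J^s\|_\F\le Cn^{-1/2}$ for $s\le t$. The rank-one terms contribute at most $C\|x_i\|/n$ to $\tr(\Sigma J^t)$. By \eqref{eq:K}, replacing $K_{ts}(w)$ by $K_{ts}(0)$ in the other terms changes this trace by at most $C\|\Sigma\|_\F/n$. So $|\tr(\Sigma J^t)-\Theta|\le Cn^{-1/2}$ on $\Omega$. Finally, the variance condition for $x_0$ gives $\E[\I_\Omega|x_0^\top J^tx_0-\tr(\Sigma J^t)|]\le Cn^{-1/2}$.

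Since $\hat u_i^t-x_i^\top\hb^{t,(-i)}=x_i^\top(\hb^t-\hb^{t,(-i)})-x_0^\top J^tx_0$, the theorem follows.
\end{proof}

\end{document}
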